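# Wireless Federated Learning under Subband Constraints: Sequential versus Independent Device Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), the server often draws the participating devices one by one, and with digital transmission each of them needs its own subband. If devices can use only some subbands, the admission decisions are coupled in a way that inclusion probabilities do not record. We ask when the schedule still averages gradients as well as independent sampling does. This holds for all drawing weights exactly when the feasible device sets form a matroid, as they do if the server may reassign subbands while it draws. For every matroid, we prove the variance bound and the matrix Laplace-transform bound of independent sampling with no loss in the constants. We also prove that two devices are scheduled together at most $4/3$ times as often as under independence. These results cover random minimum spanning trees, for which the known pair constant was $8$. If subbands are instead assigned first-fit, the variance with $N$ participants can be larger by a factor of order $\sqrt N$ at the same inclusion probabilities. A convergence bound and the inclusion probabilities that minimize it follow.

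**Index Terms:** Federated learning, device sampling, subband assignment, matroid, matrix concentration.

## I. Introduction

Federated learning (FL) trains a shared model on data that stay at the edge of a wireless network. In each round, a parameter server (PS) collects local gradients, either digitally on orthogonal resources [2] or by over-the-air computation [3]. Radio resources are scarce, so only a sample of the devices takes part. The quality of the update then depends on the sample as well as on the links.

Yao et al. [1] compared the digital and analog uplinks under a common scheduler, which draws devices one by one, without replacement and with unequal probabilities. Their digital model lets every device use every subband, and their bounds involve the scheduler only through its inclusion probabilities. Hardware, licensing and persistent interference can, however, restrict the subbands available to a device. Admitting one device may then block a second and so make room for a third. Devices can enter and leave the schedule in groups, which defeats averaging.

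Existing FL analyses typically assume independent participation [4] or a covariance of a prescribed form [5]. In statistics, Hoeffding [6] showed that uniform sampling without replacement is at least as concentrated as sampling with replacement. The variance comparison was extended to the Sampford, conditional Poisson and pivotal designs [7]–[9]. For unconstrained one-by-one sampling, Rosén [10] developed the asymptotic theory, and Ben-Hamou et al. [11] proved sub-Gaussian bounds in terms of the range of the values. Even without constraints, two inclusions can be positively correlated [12].

Under matroid constraints, specially designed rounding algorithms satisfy scalar and matrix Chernoff bounds [13], [14]. Matrix bounds with weaker constants hold for strongly Rayleigh and $\ell_\infty$-independent distributions [15], [16]. Much less is known for one-by-one sampling, whose best-studied constrained instance is the random minimum spanning tree. Its edges can be positively correlated [17], and only recently did Gupta [18] bound their joint inclusion probability by $8$ times the product of the marginals.

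We therefore ask whether orthogonal access carries a statistical cost in addition to its bandwidth cost. Our contributions are as follows.

- For every matroid constraint and all drawing weights, one-by-one sampling obeys the variance and matrix Laplace-transform bounds of independent sampling. It also has a finite-population correction of the right order, and its pair ratio is at most $4/3$. All of these follow from one identity for the effect of the first draw.
- The variance and pair properties each characterize matroids. Subband assignment with reassignment is a matroid constraint. First-fit assignment can lose a factor of order $\sqrt N$, and we match this by an upper bound up to a logarithmic factor.
- We deduce a convergence bound for both uplinks and minimize it over all feasible inclusion probabilities.

Section II gives the model and Section III the preliminary lemmas. Section IV contains the main results, and Section V the sampling optimization. Examples and conclusions follow in Sections VI and VII.

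*Notation:* $[K]=\{1,\dots,K\}$, and $x(A)=\sum_{k\in A}x_k$ for a vector $\mathbf x$. The $k$-th unit vector is $\mathbf e_k$, the Euclidean norm is $\|\cdot\|$, and $\preceq$ is the semidefinite order.

## II. System Model and Scheduling Framework

### A. Learning and Uplink Model

As in [1], $K$ devices minimize $F=\sum_k\alpha_kF_k$, where $\alpha_k>0$ and $\sum_k\alpha_k=1$. At the current model $\mathbf w_m$, let $\mathbf g_k=\nabla F_k(\mathbf w_m)$ and $\mathbf g=\sum_k\alpha_k\mathbf g_k$. In each round, the PS selects a fresh random set $\mathcal S$. Write

$$\chi_k=1\{k\in\mathcal S\},\qquad r_k=\mathbb E\chi_k,\qquad r_{jk}=\mathbb E\chi_j\chi_k .$$

The update is $\mathbf w_{m+1}=\mathbf w_m-\eta\hat{\mathbf g}$, with

$$\hat{\mathbf g}=\sum_k\frac{\chi_k\alpha_k}{r_k}\mathbf u_k+\mathbf z. \tag{1}$$

Given the past, the received gradients $\mathbf u_k$, the noise $\mathbf z$ and the set $\mathcal S$ are independent, and

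$$\mathbb E\mathbf u_k=\mathbf g_k,\quad \mathbb E\|\mathbf u_k\|^2\le c_k(\|\mathbf g_k\|^2+\phi),\quad \mathbb E\mathbf z=\mathbf 0,\quad \mathbb E\|\mathbf z\|^2=\sigma^2 .$$

For the digital uplink of [1], $c_k=1/p_k$ with $p_k$ the packet success probability, $\phi$ bounds the quantization variance, and $\mathbf z=\mathbf 0$. For the analog uplink, $c_k$ is the second moment of the coefficient left by truncated channel inversion, and $\phi=0$.

### B. Device Admission Methods

Device $k$ has a drawing weight $\omega_k>0$. The PS examines the devices one by one, choosing each from the unexamined ones with probability proportional to its weight. Equivalently, it examines them in the order of independent exponential clocks with rates $\omega_k$.

*1) Admission by feasibility:* Let $\mathcal I$ be the family of device sets that can be served together. It is closed under taking subsets and contains all singletons. The *sequential scheduler* admits a device whenever the enlarged set lies in $\mathcal I$. A device that cannot be added now cannot be added later. Hence the next admitted device is always drawn in proportion to weight from those that can still be added.

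The family $\mathcal I$ is a *matroid* if, whenever $I,J\in\mathcal I$ and $|I|<|J|$, some element of $J\setminus I$ can be added to $I$. The constraint $|\mathcal S|\le N$ of [1] is a matroid, as are nested quotas on groups of devices.

In our main example, each device has a fixed list of usable subbands, and a set is feasible if its members can be given distinct usable subbands. This is a transversal matroid [19]. Each admission test is one augmenting-path search, which may move admitted devices to other subbands before any transmission begins.

*2) First-fit admission:* Each examined device takes its lowest-numbered free usable subband and keeps it. If there is none, the device is rejected.

In both methods, $N$ denotes the largest size of a feasible set.

### C. A Common Measure for the Comparison

The *design effect* of a scheduler is

$$\kappa=\max_{\mathbf a\ne\mathbf 0}\frac{\operatorname{Var}\left(\sum_k\chi_ka_k\right)}{\sum_kr_ka_k^2}. \tag{2}$$

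Our benchmark is $N$ independent draws with replacement and expected counts $r_k$, for which $\kappa\le1$. It need not respect any constraint.

The Cauchy–Schwarz inequality gives $\kappa\le N$ for every scheduler. Equality holds for two equally weighted groups of $N$ devices if devices in different groups cannot be served together.

## III. Preliminaries

### A. Assumptions and Standard Facts

The following assumptions from [1] are needed only for convergence.

*Assumption 1:* Each $F_k$ is $\mu$-strongly convex and $L$-smooth.

*Assumption 2:* The minimizer of each $F_k$ is within distance $\delta$ of the minimizer $\mathbf w^*$ of $F$.

We use standard matroid facts [19, Chs. 39–40]. The maximal feasible sets, called bases, all have size $N$. The rank $\operatorname{rk}(A)$ is the largest size of a feasible subset of $A$, and the closure is $\operatorname{cl}(A)=\{k:\operatorname{rk}(A\cup\{k\})=\operatorname{rk}(A)\}$. The sequential scheduler admits a device exactly when it lies outside the closure of the devices examined before it. The convex hull of the indicator vectors of the bases is

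$$\mathcal B=\{\mathbf r\ge\mathbf 0:\ r(A)\le\operatorname{rk}(A)\ \text{for all }A,\ r([K])=N\}.$$

The contraction $\mathcal I/k=\{A\not\ni k:A\cup\{k\}\in\mathcal I\}$ is a matroid of rank $N-1$. Given that $k$ is admitted first, $\mathcal S\setminus\{k\}$ is the sequential schedule for $\mathcal I/k$. Let $\mathbf r^{(k)}$ be its inclusion vector, with $r^{(k)}_k=0$.

On Hermitian matrices, $\operatorname{tr}\exp$ is convex and monotone, and the logarithm is operator concave. Lieb's theorem states that $\mathbf Z\mapsto\operatorname{tr}\exp(\mathbf H+\ln\mathbf Z)$ is concave on positive definite matrices for every Hermitian $\mathbf H$; see [20].

### B. Preliminary Lemmas

Throughout this subsection, $\mathcal I$ is a matroid and $\sum_k\omega_k=1$. Set $\langle\mathbf x,\mathbf y\rangle=\sum_k\omega_kx_ky_k$, with norm $\|\cdot\|_\omega$. For a partition of $[K]$, let $B(k)$ be the block containing $k$, and define the averaging matrix

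$$\Pi_{kj}=\frac{\omega_j\,1\{j\in B(k)\}}{\omega(B(k))}.$$

It is the orthogonal projection, for $\langle\cdot,\cdot\rangle$, onto vectors that are constant on blocks.

**Lemma 1:** Let $P_{kj}=r_j-r_j^{(k)}$. There is a random partition of $[K]$ such that $\mathbf P=\mathbb E\boldsymbol\Pi$. In particular, $\mathbf P$ is a stochastic matrix, self-adjoint for $\langle\cdot,\cdot\rangle$, with eigenvalues in $[0,1]$. It satisfies $P_{kk}=r_k$ and $\sum_k\omega_kP_{kj}=\omega_j$.

*Proof:* See Appendix A. □

Revealing one element at a time and tracking how the other inclusion probabilities shrink is the approach of [21] and [15] for strongly Rayleigh distributions. The new point in Lemma 1 is that the shrinkage is an average of projections. This lets an inequality for one draw pass to the whole schedule.

**Lemma 2:** Let $\Psi$ be a convex function on a finite-dimensional real vector space containing points $a_k,b_k$, $k\in[K]$. Suppose that, for every point $x$ and every probability vector $\mathbf q$,

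$$\sum_kq_k\Psi\Big(x+a_k-\sum_jq_jb_j\Big)\le\Psi(x). \tag{3}$$

Then $\mathbb E\,\Psi\big(x+\sum_{k\in\mathcal S}a_k-\sum_kr_kb_k\big)\le\Psi(x)$ for every $x$.

*Proof:* See Appendix A. □

The last lemma is an instance of the convex duality for perturbed optimizers [22].

**Lemma 3:** Every $\mathbf r$ in the relative interior of $\mathcal B$ is the inclusion vector of the sequential scheduler for some weights. Every other $\mathbf r\in\mathcal B$ with positive entries is obtained in this way from a matroid $\mathcal I'\subseteq\mathcal I$.

*Proof:* See Appendix A. □

## IV. Comparison with Independent Sampling

### A. Scheduling under Matroid Constraints

Theorems 1–3 and Corollary 1 concern the sequential scheduler on an arbitrary matroid with arbitrary weights.

**Theorem 1 (Variance):** For any vectors $\mathbf a_1,\dots,\mathbf a_K$,

$$\mathbb E\Big\|\sum_k(\chi_k-r_k)\mathbf a_k\Big\|^2\le\sum_kr_k\|\mathbf a_k\|^2-\frac1N\Big\|\sum_kr_k\mathbf a_k\Big\|^2. \tag{4}$$

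In particular, $\kappa\le1$. Moreover, with $\psi(r)=(1-r)\ln\frac1{1-r}$ and $\psi(1)=0$,

$$\mathbb E\Big\|\sum_k(\chi_k-r_k)\mathbf a_k\Big\|^2\le2\sum_k\psi(r_k)\|\mathbf a_k\|^2. \tag{5}$$

In (5), $\psi$ cannot be replaced by a continuous function that is $o(\psi(r))$ as $r\to1$.

*Proof:* See Appendix B. □

**Theorem 2 (Laplace Transform):** Let $\mathbf A_1,\dots,\mathbf A_K$ be bounded random Hermitian matrices, independent of each other and of $\mathcal S$. For every Hermitian $\mathbf H$,

$$\mathbb E\operatorname{tr}\exp\Big(\mathbf H+\sum_{k\in\mathcal S}\mathbf A_k\Big)\le\operatorname{tr}\exp\Big(\mathbf H+N\ln\sum_k\frac{r_k}N\,\mathbb Ee^{\mathbf A_k}\Big). \tag{6}$$

*Proof:* See Appendix C. □

**Theorem 3 (Pairs):** For any two distinct devices, $r_{ij}\le\frac43r_ir_j$.

*Proof:* See Appendix D. □

*Remark 1:* The right side of (4) is exactly the variance of the benchmark. The right side of (6) is Tropp's master bound [20] for the benchmark, and for scalars it is the benchmark's exact Laplace transform. The scalar and matrix Chernoff inequalities therefore hold with their usual constants. For $N=1$, both (4) and the scalar form of (6) are equalities.

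*Remark 2:* Take the edges of a connected graph as devices, the forests as feasible sets, and equal weights. Then $\mathcal S$ is the minimum spanning tree for independent, identically distributed continuous edge lengths. Theorem 3 lowers the constant of [18] from $8$ to $4/3$. Theorems 1 and 2 show that the number of tree edges in any edge set has variance at most its mean and obeys the binomial Chernoff bounds.

**Corollary 1:** Consider the digital uplink at a fixed model. Suppose that $\alpha_k\|\mathbf u_k\|/r_k\le R$ for all $k$, and let $v=\sum_k\alpha_k^2\,\mathbb E\|\mathbf u_k\|^2/r_k>0$. For $t>0$,

$$\Pr\{\|\hat{\mathbf g}-\mathbf g\|\ge t\}\le(d+1)\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big),$$

where $d$ is the model dimension.

*Proof:* The matrix $\mathcal D(\mathbf x)=\begin{pmatrix}0&\mathbf x^T\\ \mathbf x&\mathbf 0\end{pmatrix}$ has largest eigenvalue and spectral norm $\|\mathbf x\|$. For $0<\theta<3/R$, apply (6) with $\mathbf A_k=\theta\mathcal D(\alpha_k\mathbf u_k/r_k)$ and $\mathbf H=-\theta\mathcal D(\mathbf g)$.

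We have $\ln\mathbf Y\preceq\mathbf Y-\mathbf I$, and $e^x\le1+x+x^2/(2-2\theta R/3)$ for $|x|\le\theta R$. Hence the right side of (6) is at most $(d+1)\exp\big(\theta^2v/(2-2\theta R/3)\big)$. Apply Markov's inequality with $\theta=t/(v+Rt/3)$. □

### B. Other Constraints and First-Fit Admission

**Theorem 4 (Converse):** If $\mathcal I$ is not a matroid, then the sequential scheduler satisfies

$$\sup_{\boldsymbol\omega}\kappa\ge2,\qquad \sup_{\boldsymbol\omega}\max_{i\ne j}\frac{r_{ij}}{r_ir_j}=\infty .$$

*Proof:* See Appendix E. □

Thus, "$\kappa\le1$ for all weights" and "the pair ratio is bounded over all weights" are each equivalent to $\mathcal I$ being a matroid.

**Theorem 5 (First-Fit):** First-fit admission always satisfies $\kappa\le\sqrt{8N\ln(1/r_{\min})}$, where $r_{\min}=\min_kr_k$. For every $N$ divisible by $4$, there are a network with $N$ subbands and weights such that:

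1. First-fit always admits exactly $N$ devices, $r_{\min}$ is of order $N^{-1/2}$, and $\kappa\ge\sqrt N/6$.
2. With suitable weights, admission with reassignment has exactly the same inclusion probabilities and has $\kappa\le1$.

*Proof:* See Appendix F. □

*Remark 3:* The two schedulers in Theorem 5 fill the same spectrum and serve each device equally often, so no analysis based on $\mathbf r$ alone distinguishes them. Yet with ideal links and suitable gradients, their mean squared aggregation errors differ by a factor of at least $\sqrt N/6$. The whole loss comes from fixing the subbands too early.

### C. Convergence

Let $\tilde c_k=c_k+\max\{\kappa-1,0\}$, and define

$$V(\mathbf r)=\sum_k\frac{\alpha_k^2\tilde c_k}{r_k},\qquad \beta=\max_k\frac{\alpha_k\tilde c_k}{r_k},\qquad \Sigma=(\phi+2L^2\delta^2)V(\mathbf r)+\sigma^2 .$$

**Corollary 2:** Under Assumptions 1–2, for any of the schedulers above and $0<\eta\le1/(L(1+2\beta))$,

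$$\mathbb EF(\mathbf w_m)-F(\mathbf w^*)\le\frac L2(1-\eta\mu)^m\|\mathbf w_0-\mathbf w^*\|^2+\frac{\eta L\Sigma}{2\mu}. \tag{7}$$

For the sequential scheduler on a matroid, $\tilde c_k=c_k$.

*Proof:* We follow the expected-smoothness argument of [23]. Condition on the past, and put $\Delta=F(\mathbf w_m)-F(\mathbf w^*)$. The link errors, the sampling error and the noise in (1) are uncorrelated. By (2),

$$\mathbb E\|\hat{\mathbf g}-\mathbf g\|^2\le\sum_k\frac{\alpha_k^2\tilde c_k}{r_k}(\|\mathbf g_k\|^2+\phi)+\sigma^2 .$$

Smoothness and convexity give $\|\mathbf g\|^2\le2L\Delta$ and $\sum_k\alpha_k\|\mathbf g_k-\nabla F_k(\mathbf w^*)\|^2\le2L\Delta$. Also, $\|\nabla F_k(\mathbf w^*)\|\le L\delta$. Therefore $\mathbb E\|\hat{\mathbf g}\|^2\le2L(1+2\beta)\Delta+\Sigma$.

Strong convexity now yields

$$\mathbb E\|\mathbf w_{m+1}-\mathbf w^*\|^2\le(1-\eta\mu)\|\mathbf w_m-\mathbf w^*\|^2-2\eta\big(1-\eta L(1+2\beta)\big)\Delta+\eta^2\Sigma .$$

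Drop the middle term, iterate, and use $\Delta\le\frac L2\|\mathbf w_m-\mathbf w^*\|^2$. The last claim is Theorem 1. □

*Remark 4:* The digital bound of [1] is governed by the virtual sum weight $\sum_k\alpha_k/(p_kr_k)$. Under any matroid constraint, (7) replaces it by $\sum_k\alpha_k^2/(p_kr_k)$, which is $K$ times smaller for equal datasets.

## V. Device Sampling Optimization

Under a matroid constraint, every scheduler that admits $N$ devices has $\mathbf r\in\mathcal B$. By Lemma 3, sequential scheduling reaches every such positive vector while retaining Theorems 1–3. We may therefore minimize the limiting term of (7) over $\mathcal B$.

### A. Digital Transmission

With $s_k=\alpha_k/\sqrt{p_k}$, the task is to minimize $V=\sum_ks_k^2/r_k$. Fujishige's decomposition [24] solves it. Starting from $C_0=\emptyset$, choose a nonempty set $A_l$ disjoint from $C_{l-1}$ that minimizes

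$$\frac{\operatorname{rk}(C_{l-1}\cup A_l)-\operatorname{rk}(C_{l-1})}{s(A_l)} .$$

Call the minimum $\lambda_l$, set $C_l=C_{l-1}\cup A_l$, and continue until $C_l=[K]$. The optimum is

$$r_k^*=\lambda_l\,\frac{\alpha_k}{\sqrt{p_k}},\qquad k\in A_l .$$

To check this, note that $\lambda_l\le\lambda_{l+1}$, because $A_l\cup A_{l+1}$ was a candidate at stage $l$. Minimality and submodularity give $r^*(X\cap A_l)\le\operatorname{rk}(X\cap C_l)-\operatorname{rk}(X\cap C_{l-1})$ for every $X$. Summing over $l$ shows that $\mathbf r^*\in\mathcal B$, and $r^*(C_l)=\operatorname{rk}(C_l)$ by construction. For $\mathbf r\in\mathcal B$, summation by parts gives

$$\nabla V(\mathbf r^*)^T(\mathbf r-\mathbf r^*)=\sum_l(\lambda_l^{-2}-\lambda_{l+1}^{-2})\big(\operatorname{rk}(C_l)-r(C_l)\big)\ge0,$$

where the sum omits the last stage. Since $V$ is convex, $\mathbf r^*$ is optimal.

*Remark 5:* Within each bottleneck group $A_l$, the optimal inclusion probability is linear in the dataset size. The rule in [1] grows with its square root.

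### B. Analog Transmission

In [1], $\sigma^2$ has the form $\max_kb_k/r_k^2$ with constants $b_k>0$. The objective $2L^2\delta^2V(\mathbf r)+\sigma^2$ is then convex on $\mathcal B$, so a single convex program suffices.

## VI. Numerical Examples

The following values come from exact formulas rather than simulation.

### A. Cost of First-Fit Admission

In the network of Appendix F, let $n=N/2$ and $b_n=2^{-n}\binom n{n/2}$. With the weight classes fully separated, the number of admitted devices from the last class has mean $nb_n/4$ and second moment $n/8$. Its variance-to-mean ratio, $1/(2b_n)-nb_n/4$, is a lower bound on $\kappa$.

**Table I. Design effect at equal inclusion probabilities**

| $N$ | 16 | 64 | 256 | 1024 |
|---|---|---|---|---|
| First-fit, at least | 1.28 | 2.45 | 4.85 | 9.67 |
| Reassignment, at most | 1 | 1 | 1 | 1 |

### B. Positive Correlation under a Matroid Constraint

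Draw three of five devices with weights $(100,100,1,1,1)$. Both heavy devices are left out with probability $6/(203\cdot202\cdot201)\approx7.3\times10^{-7}$. Each is left out with probability about $4.98\times10^{-4}$, whose square is about $2.5\times10^{-7}$. Their inclusions are thus positively correlated, as in [12], so Theorems 1–3 cannot be deduced from negative dependence.

## VII. Conclusion

One-by-one device sampling averages as well as independent sampling, for all weights, exactly under matroid constraints. Orthogonal access therefore adds no sampling variance beyond the independent benchmark if the server reassigns subbands while drawing. First-fit assignment can cost a factor of order $\sqrt N$.

Two gaps remain. The best constant in Theorem 3 lies in $(1,4/3]$ and is not determined here. The bounds in Theorem 5 differ by a factor of order $\sqrt{\ln(1/r_{\min})}$.

## Appendix A: Proofs of Lemmas 1–3

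All inductions in the appendices are on the rank $N$, and the case $N=0$ is trivial. After a contraction, we delete the devices that can no longer be admitted, whose inclusion probabilities are zero, and renormalize the weights.

*Lemma 1.* Let $J_1,\dots,J_N$ be the admitted devices in order. Put $U_0=\emptyset$, $U_i=\operatorname{cl}\{J_1,\dots,J_i\}$ and $B_i=U_i\setminus U_{i-1}$. The blocks $B_i$ partition $[K]$.

A sequence $(j_1,\dots,j_N)$ produces a given chain $(U_i)$ exactly when $j_i\in B_i$ for all $i$. Its probability is

$$\prod_{i=1}^N\frac{\omega_{j_i}}{\omega([K]\setminus U_{i-1})}.$$

The denominators depend only on the chain. Given the chain, $J_i$ is therefore distributed on $B_i$ in proportion to weight.

Fix $k$, and let $i(k)$ be the index of its block. Run the scheduler for $\mathcal I/k$ with the same clocks, and call its output $\mathcal S'$. Let $A_j$ be the set of devices whose clocks ring before that of $j$. Then

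$$j\in\mathcal S\iff j\notin\operatorname{cl}(A_j),\qquad j\in\mathcal S'\iff j\notin\operatorname{cl}(A_j\cup\{k\}).$$

Thus $\mathcal S'\subset\mathcal S$, and the sizes differ by one. For $j=J_{i(k)}$, we have $\operatorname{cl}(A_j)=U_{i(k)-1}$, so $\operatorname{cl}(A_j\cup\{k\})=U_{i(k)}$, which contains $j$. Hence $\mathcal S\setminus\mathcal S'=\{J_{i(k)}\}$. For every $j$, it follows that

$$r_j-r_j^{(k)}=\Pr\{J_{i(k)}=j\}=\mathbb E\,\Pi_{kj}.$$

The identity $P_{kk}=r_k$ holds by definition. The other properties pass from $\boldsymbol\Pi$ to its mean.

*Lemma 2.* Condition on $J_1=k$. Apply the induction hypothesis to $\mathcal I/k$ at the point $x+a_k-\sum_jP_{kj}b_j$. The expectation to be bounded is then at most

$$\sum_k\omega_k\Psi\Big(x+a_k-\sum_jP_{kj}b_j\Big)\le\mathbb E\sum_k\omega_k\Psi\Big(x+a_k-\sum_j\Pi_{kj}b_j\Big),$$

by Lemma 1 and Jensen's inequality. Fix the partition. Applying (3) with $\mathbf q$ proportional to the weights on a block $B$ bounds the terms from that block by $\omega(B)\Psi(x)$. Sum over the blocks.

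*Lemma 3.* Put $\theta_k=\ln\omega_k$. Minus the logarithm of clock $k$ equals $\theta_k+G_k$, where the $G_k$ are independent standard Gumbel variables. The scheduler is the greedy algorithm, so it returns the almost surely unique basis $T$ maximizing $\theta(T)+G(T)$. Hence

$$\Phi(\boldsymbol\theta)=\mathbb E\max_T\big(\theta(T)+G(T)\big)$$

is differentiable, and its gradient is the inclusion vector.

Let $W$ be the linear space parallel to the affine hull of $\mathcal B$. If $\mathbf r$ is in the relative interior, there is an $\varepsilon>0$ such that, on $W$,

$$\Phi(\boldsymbol\theta)-\mathbf r^T\boldsymbol\theta\ \ge\ \max_T\theta(T)-\mathbf r^T\boldsymbol\theta+N\,\mathbb EG_1\ \ge\ \varepsilon\|\boldsymbol\theta\|+N\,\mathbb EG_1 .$$

The left side thus has a minimizer on $W$. There, $\nabla\Phi-\mathbf r$ lies in both $W$ and $W^\perp$, so it vanishes.

A boundary point lies in the relative interior of a face. The bases in a face are those of maximum weight for some linear function, and they are the bases of a matroid $\mathcal I'\subseteq\mathcal I$. Apply the first part to $\mathcal I'$.

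## Appendix B: Proof of Theorem 1

By summing over coordinates, it suffices to treat scalars $a_k$. Let $v$ be the variance of $\sum_k\chi_ka_k$, and let $v^{(k)}$ be the corresponding variance for $\mathcal I/k$. Conditioning on $J_1=k$ shifts the mean by $a_k-(\mathbf P\mathbf a)_k$. Hence

$$v=\sum_k\omega_kv^{(k)}+\|(\mathbf I-\mathbf P)\mathbf a\|_\omega^2. \tag{8}$$

*Proof of (4).* By Lemma 1, the last term is at most $\sum_j\omega_ja_j^2$, and $\sum_k\omega_kr_j^{(k)}=r_j-\omega_j$. Induction gives $v\le\sum_jr_ja_j^2$. Since $|\mathcal S|=N$, subtracting $\frac1N\sum_jr_ja_j$ from every $a_k$ leaves $v$ unchanged. This proves (4).

*Proof of (5).* Lemma 1 also gives

$$\|(\mathbf I-\mathbf P)\mathbf a\|_\omega^2\le\langle\mathbf a,(\mathbf I-\mathbf P)\mathbf a\rangle=\frac12\sum_{k\ne j}\omega_kP_{kj}(a_k-a_j)^2\le2\sum_j\omega_j(1-r_j)a_j^2 .$$

By (8) and induction, it remains to show that

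$$\psi(r_j)-\sum_k\omega_k\psi(r_j^{(k)})\ge\omega_j(1-r_j). \tag{9}$$

The variable $R_j=\Pr\{j\in\mathcal S\mid J_1\}$ has mean $r_j$. Since $\psi(0)=\psi(1)=0$, the sum in (9) equals $\mathbb E\psi(R_j)$. If $r_j=1$, both sides vanish.

Otherwise, the tangent to the concave function $\psi$ at $r_j$ lies above $\psi$, and it exceeds $\psi$ by exactly $1-r_j$ at the point $1$. The left side of (9) is the expected excess at $R_j$. Since $R_j=1$ with probability at least $\omega_j$, (9) follows.

*Order of $\psi$.* Fix $\varepsilon\in(0,1)$ and let $\ell=\ln(1/\varepsilon)$. Take $m$ devices with weight $\ell$ and $a_k=1$, and $\lfloor e\varepsilon\ell m\rfloor$ devices with weight $1$ and $a_k=0$. Let $X(t)$ and $Y(t)$ count the clocks of the two classes that ring by time $t$. Impose only $|\mathcal S|\le N=\lfloor\mathbb E[X(1)+Y(1)]\rfloor$.

As $m\to\infty$, the $N$-th clock rings at a time $\tau=1+O_P(m^{-1/2})$. Thus $r_k\to1-\varepsilon$ in the first class. Both $\mathbb EX(t)$ and $\mathbb EY(t)$ have slope $\varepsilon\ell m+O(1)$ at $t=1$, so Donsker's theorem gives $X(\tau)-Y(\tau)=X(1)-Y(1)+o_P(\sqrt m)$. Since $X(\tau)+Y(\tau)=N$,

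$$X(\tau)=\tfrac12\big(N+X(1)-Y(1)\big)+o_P(\sqrt m).$$

The central limit theorem and Fatou's lemma yield

$$\liminf_{m\to\infty}\frac{\operatorname{Var}X(\tau)}m\ge\lim_{m\to\infty}\frac{\operatorname{Var}Y(1)}{4m}=\frac{1-e^{-1}}4\,\psi(1-\varepsilon).$$

So (5) is attained up to an absolute constant for every $\varepsilon$.

## Appendix C: Proof of Theorem 2

Let $\mathbf Z_k=\mathbb Ee^{\mathbf A_k}$. Given $\mathcal S$, apply Lieb's theorem and Jensen's inequality to one $\mathbf A_k$ at a time. This bounds the left side of (6) by $\mathbb E\operatorname{tr}\exp(\mathbf H+\sum_{k\in\mathcal S}\ln\mathbf Z_k)$.

Let $\mathbf Y=\sum_kr_k\mathbf Z_k/N$, and let $\mathcal T$ be the affine tangent map of the matrix logarithm at $\mathbf Y$. Then $\mathcal T(\mathbf Y)=\ln\mathbf Y$. Operator concavity gives $\ln\mathbf Z\preceq\mathcal T(\mathbf Z)$ for every positive definite $\mathbf Z$.

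We apply Lemma 2 with $\Psi=\operatorname{tr}\exp$, $a_k=\ln\mathbf Z_k$ and $b_k=\mathcal T(\mathbf Z_k)$. For a probability vector $\mathbf q$, put $\bar{\mathbf Z}=\sum_kq_k\mathbf Z_k$, so that $\sum_kq_kb_k=\mathcal T(\bar{\mathbf Z})$. Lieb's theorem and monotonicity give

$$\sum_kq_k\operatorname{tr}\exp\big(\mathbf X+\ln\mathbf Z_k-\mathcal T(\bar{\mathbf Z})\big)\le\operatorname{tr}\exp\big(\mathbf X+\ln\bar{\mathbf Z}-\mathcal T(\bar{\mathbf Z})\big)\le\operatorname{tr}\exp\mathbf X .$$

This is (3). Since $\sum_kr_kb_k=N\ln\mathbf Y$, Lemma 2 at $\mathbf X=\mathbf H+N\ln\mathbf Y$ gives (6).

## Appendix D: Proof of Theorem 3

We use induction. If $i$ or $j$ cannot be admitted, the claim is trivial, so assume $r_i,r_j>0$. Put

$$\mathbf x=\mathbf P\mathbf e_i,\qquad \mathbf y=\mathbf P\mathbf e_j,\qquad s=\omega_ir_j+\omega_jr_i,\qquad h=\langle\mathbf e_i,\mathbf P\mathbf e_j\rangle\ge0 .$$

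Then $r_i^{(k)}=r_i-x_k$ and $r_j^{(k)}=r_j-y_k$. By Lemma 1,

$$\sum_k\omega_kx_k=\omega_i,\qquad\sum_k\omega_ky_k=\omega_j,\qquad\omega_iy_i=\omega_jx_j=h .$$

Condition on the first draw, and apply the induction hypothesis when that draw is neither $i$ nor $j$. This gives

$$\begin{aligned}r_{ij}&\le\omega_i(r_j-y_i)+\omega_j(r_i-x_j)+\frac43\sum_k\omega_k(r_i-x_k)(r_j-y_k)\\&=s-2h+\frac43\big(r_ir_j-s+\langle\mathbf x,\mathbf y\rangle\big).\end{aligned} \tag{10}$$

The terms $k=i,j$ in the sum vanish, because $x_i=r_i$ and $y_j=r_j$.

Let $t=\sqrt{r_j/r_i}$ and $\mathbf f=t\mathbf e_i+t^{-1}\mathbf e_j$. Since $\mathbf P$ is self-adjoint with eigenvalues in $[0,1]$,

$$4\langle\mathbf x,\mathbf y\rangle\le\|t\mathbf x+t^{-1}\mathbf y\|_\omega^2=\|\mathbf P\mathbf f\|_\omega^2\le\langle\mathbf f,\mathbf P\mathbf f\rangle=t^2\omega_ir_i+t^{-2}\omega_jr_j+2h=s+2h .$$

Substituting in (10) gives $r_{ij}\le\frac43(r_ir_j-h)\le\frac43r_ir_j$.

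## Appendix E: Proof of Theorem 4

For a family closed under subsets, it suffices to check the matroid axiom when $|I\setminus J|=1$ and $|J\setminus I|=2$ [19, Ch. 39]. So there are a set $C$ and distinct devices $i,j,k\notin C$ with the following property. The sets $C\cup\{k\}$ and $C\cup\{i,j\}$ are feasible, while $C\cup\{k,i\}$ and $C\cup\{k,j\}$ are not.

Fix $p\in(0,1)$. Give weight $\Lambda$ to each device in $C$, weight $1-p$ to $k$, weight $p/2$ to each of $i$ and $j$, and weight $1/\Lambda$ to all others. As $\Lambda\to\infty$, with probability tending to one, $C$ is examined first and $\{i,j,k\}$ next.

On this event, both $i$ and $j$ are rejected if $k$ comes first among the three, and both are admitted otherwise. Thus $r_i$, $r_j$ and $r_{ij}$ all tend to $p$, and

$$\frac{r_{ij}}{r_ir_j}\to\frac1p,\qquad\frac{\operatorname{Var}(\chi_i+\chi_j)}{r_i+r_j}\to2(1-p).$$

Let $p\to0$.

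## Appendix F: Proof of Theorem 5

*Upper bound.* We use the alternating-path property of greedy matching [25]. Suppose that two runs see the same remaining order, and one has a single extra free subband. An arriving device either acts identically in both runs or takes the extra subband. In the latter case, in the other run it either takes another subband or is rejected. The difference between the free sets then remains one subband or disappears, respectively. Hence at most one device is admitted in one run but not the other.

Moving an admissible device $k$ to the front amounts to deleting $k$, deleting its lowest free usable subband, and declaring $k$ admitted. The first operation changes at most one other device, and only if $k$ was admitted originally. The second changes at most one device. The status of $k$ changes only if it was rejected originally. In total, at most two coordinates of $\boldsymbol\chi$ change.

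Let $\mathbf x_i$ be the conditional mean of $\boldsymbol\chi$ after $i$ admissions, held constant once admissions stop. Put $\mathbf d_i=\mathbf x_i-\mathbf x_{i-1}$ for $i\le N$. Applying the preceding coupling to the residual network gives $\|\mathbf d_i\|_1\le2$. Therefore

$$\operatorname{Var}\Big(\sum_k\chi_ka_k\Big)=\sum_i\mathbb E(\mathbf a^T\mathbf d_i)^2\le2\sum_ka_k^2\sum_i\mathbb E|d_{i,k}| .$$

We bound the inner sum by the entropy method for martingale variation [26]. Let $h_i$ be the conditional expected increment of $x_{i,k}\ln x_{i,k}$, so that $\sum_i\mathbb Eh_i=r_k\ln(1/r_k)$. Pinsker's inequality and Cauchy–Schwarz give

$$\sum_i\mathbb E|d_{i,k}|\le\sum_i\mathbb E\sqrt{2x_{i-1,k}h_i}\le r_k\sqrt{2N\ln(1/r_k)} .$$

This proves the upper bound.

*Lower bound.* Let $n=N/2$, and number the subbands $1,\dots,2n$. There are three classes of devices.

- The first class contains two devices for each $i\le n$, both of weight $\Lambda^2$. One can use only subband $i$, and the other can use $i$ and $n+i$.
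- The second class has $n/2$ devices of weight $\Lambda$, each able to use exactly the subbands above $n$.
- The third class has $n/2$ devices of weight $1$, with the same lists as the second.

Each subband $i\le n$ is always filled, since one device can use nothing else. The upper $n$ subbands are also always filled, since $n$ devices can use all of them and no others. So $|\mathcal S|=N$.

As $\Lambda\to\infty$, the classes are examined in order. The first class leaves subband $n+i$ free exactly when the device with two choices comes first in pair $i$. The number $X$ of free subbands is thus binomial with parameters $n$ and $1/2$. The third class receives $Y=(X-n/2)^+$ of them.

By symmetry, $\mathbb EY^2=n/8$ and $\mathbb EY=\frac12\mathbb E|X-n/2|\le\sqrt n/4$. Hence

$$\frac{\operatorname{Var}Y}{\mathbb EY}\ge\frac{\sqrt n}4=\sqrt{\frac N{32}}>\frac{\sqrt N}6 .$$

Take $\mathbf a$ in (2) to be the indicator of the third class. The bound $\kappa\ge\sqrt N/6$ then holds for large finite $\Lambda$. The limiting inclusion probabilities are at least $1/2$ in the first two classes and equal $2\mathbb EY/n=\Theta(N^{-1/2})$ in the third.

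Finally, every basis of the transversal matroid is matched to all $N$ subbands. If its devices are examined first, in the order of their matched subbands, first-fit returns that basis. Every basis therefore has positive probability, and $\mathbf r$ lies in the relative interior of $\mathcal B$. Lemma 3 and Theorem 1 give the second claim.
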